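# Optimal and Stable Attribution for Strategic Publishers in Generative AI Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI (GenAI) search systems cite their sources, and publishers edit their documents in order to be cited. Dekel et al. (2026) modeled this competition, showed that common attribution mechanisms are unstable, and observed in simulations a trade-off between stability and welfare. They left open how to optimize the two together. We solve this problem asymptotically in the number of publishers. For every positive weighting of publishers' welfare, responses' relevance and attributions' relevance, we determine the smallest equilibrium welfare loss that any mechanism can achieve when initial documents are private, including its leading constant. The minimum is over all retrieval rules, generators and attribution functions, stable or not. It is attained by a retrieval-augmented mechanism that induces an exact potential game, so stability has no first-order cost. For a single question in dimension $p$, the optimal loss with $n$ publishers has order $n^{-2/(p+4)}$, and we obtain the Pareto frontier and the optimal mechanism in closed form. Each dimension of publishers' uncertainty about the question improves the exponent. With four such dimensions, a stable mechanism comes within a polylogarithmic factor of a planner who controls the documents.

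## 1 Introduction

A GenAI search system answers a question by composing a response from retrieved documents and citing some of them. A citation directs the user to a source, and it is also the prize for which publishers compete. These roles conflict. The more sharply citations favor relevant documents, the more publishers spend on rewriting their content to look relevant.

Dekel et al. (2026) introduced a game that captures this competition. They compared three attribution functions: argmax, softmax and linear. Only the linear function guaranteed convergence of better-response dynamics, and only when the entire corpus was used for generation. In their simulations, the best of these mechanisms depended on how three welfare measures were weighted, and it was often unstable. They closed with two directions: optimizing stability and welfare jointly, and understanding less-informed publishers.

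A comparison of three functions cannot show whether the trade-off is inherent. For that, one needs the optimum over *all* mechanisms. We compute this optimum in large ecosystems and show that a stable mechanism attains it.

For a single question $x^*$ the answer is explicit. Let $L_P$, $L_R$ and $L_A$ be the shortfalls from $1$ of publishers' welfare, responses' relevance and attributions' relevance. When initial documents are private, the Pareto frontier is asymptotically

$$
L_P\left(\sqrt{L_R}+\sqrt{L_A}\right)^{p+2}=\frac{C_p}{\lambda f(x^*)\,n}. \tag{1}
$$

Here $f$ is the density of initial documents, $\lambda$ is the harmonic mean of the cost factors, and $C_p$ is an explicit constant.

The mechanism that attains (1) reverses the usual pipeline. It first draws the cited document by a lottery, and then completes the context so that the response lies between this document and the question. Publishers' incentives depend only on the lottery, so retrieval cannot destabilize the ecosystem.

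The paper makes three contributions.

- We show that every equilibrium with losses of optimal order, under any mechanism with privately informed publishers, is matched in all three welfare measures by a stable mechanism. The guarantee holds in every equilibrium of the stable mechanism, whatever publishers know about each other, and for any fixed context size $k\ge2$ (Theorem 4).
- We reduce optimal mechanism design to a variational problem (Theorem 5) and solve that problem for a single question. The optimal distribution of citations is asymptotically unique (Theorem 6).
- We quantify the effect of less-informed publishers. If questions vary over a set of dimension $s<\min\{4,p\}$, the optimal loss has order $n^{-2/(p+4-s)}$. If $s\ge4$, incentives and stability together cost at most a polylogarithmic factor (Corollary 1).

The stability results hold for every $n$. The welfare results concern $n\to\infty$ with $p$ fixed.

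## 2 Related Work

**Game Theory in Search and Recommendation Ecosystems.** Ben Basat et al. (2017) showed that randomized ranking can outperform ranking by relevance when authors are strategic. Madmon et al. (2025a,b) studied convergence for publishers with initial documents, under particular families of ranking functions. Yao et al. (2023) align creators with user welfare through rewards that are designed separately from exposure. In our setting the citation is the only reward. Xu et al. (2026) and Zhang et al. (2026) study platform policies against citation-seeking rewrites. To our knowledge, none of these works bounds the welfare of all attribution mechanisms.

Our lottery is a variant of the Shapley mediator of Ben-Porat and Tennenholtz (2018), and its potential is that of Rosenthal (1973). Slobodkin et al. (2024) proposed selecting sources before generating, for reasons unrelated to incentives. Our contribution is the optimality of such mechanisms.

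**Mechanism Design with Costly Manipulation.** Randomization is known to reduce wasteful effort (Hartline and Roughgarden 2008; Liu et al. 2022). The closest work is by Li and Qiu (2023, 2026), who study allocation to agents that can inflate a one-dimensional type. They show that randomizing among nearly best agents can save much effort at little cost in efficiency. Our types are multidimensional, the platform also generates a response, and the dynamics must converge. Expressing quadratic costs through the gradient of indirect utility follows Rochet and Choné (1998).

**Variational Problems.** For a uniform prior, our variational problem is one step of the scheme of Jordan et al. (1998) for the thin-film equation. Its minimizer for a point mass, the Smyth–Hill or biweight profile, is known (see Matthes et al. 2009). We include a short proof of the form that we need.

## 3 Preliminaries

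**Better Responses and Dynamics.** An *$\varepsilon$-better response* is a unilateral change of action that raises the deviator's utility by more than $\varepsilon$. A profile that admits none is an *$\varepsilon$-pure Nash equilibrium* ($\varepsilon$-PNE). In *$\varepsilon$-better-response dynamics*, such changes occur one at a time, in any order. The dynamics *converge* if they reach an $\varepsilon$-PNE.

**Potential Games.** A function $\Phi$ is an *exact potential* if every unilateral deviation changes $\Phi$ and the deviator's utility by the same amount.

**Theorem 1** (Monderer and Shapley 1996). *In a game with a bounded exact potential, all $\varepsilon$-better-response dynamics converge, for every $\varepsilon>0$.*

**Notation.** We write $|\cdot|$ for Euclidean norm, volume or cardinality, and $B(v,t)$ for a ball. Positive constants $c,C$ may change from line to line and never depend on $n$.

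## 4 The Model

We use the game of Dekel et al. (2026), with random initial documents as in their simulations.

**Publishers.** Documents lie in $\mathcal V=[0,1]^p$, and $d(v,v')=|v-v'|^2/p$. Publisher $i\in\{1,\dots,n\}$ has a **type** $(\theta_i,\lambda_i)$. The initial documents $\theta_i$ have a common continuous density $f>0$ on $\mathcal V$. The cost factors $\lambda_i$ have a common law on $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. All these variables are independent. Put $\lambda=1/\mathbb E[1/\lambda_i]$.

**Questions.** After the documents $x=(x_1,\dots,x_n)$ are published, a question $q$ is drawn independently from a distribution $\mu$ with compact support in the interior of $\mathcal V$. We assume that $\mu$ has **dimension** $s\in[0,p]$, meaning that

$$ct^s\le\mu(B(q,t))\le Ct^s\qquad(q\in\operatorname{supp}\mu,\ 0<t\le1).$$

The single known question of Dekel et al. has $s=0$. A larger $s$ describes publishers who know less about the question.

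**Mechanisms.** A **mechanism** is any measurable randomized map from $(x,q)$ to a response $y\in\mathcal V$ and a cited publisher $I$. Let $r_i(x)=\Pr[I=i\mid x]$. Publisher $i$ has utility

$$u_i(x)=r_i(x)-\lambda_i\,d(x_i,\theta_i).$$

A mechanism is **stable** if all $\varepsilon$-better-response dynamics converge, for all types and all $\varepsilon>0$.

Our lower bounds allow arbitrary responses. Our constructions use only the centroid generator of Dekel et al.,

$$y=\frac{\alpha}{k}\sum_{j\in S}x_j+(1-\alpha)z(q),\qquad |S|=k, \tag{2}$$

with fixed $k\ge2$, retrieval weight $\alpha\in(0,1]$ and platform belief $z(q)\in\mathcal V$. The mechanism chooses the context $S$. We assume that retrieval can offset the belief: the points $q+\frac{k(1-\alpha)}{(k-1)\alpha}(q-z(q))$, for $q\in\operatorname{supp}\mu$, lie in a compact subset of the interior of $\mathcal V$. This is automatic if $\alpha=1$ or $z(q)=q$.

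**Welfare.** An **outcome** is a random profile $x$, jointly distributed with the types. It may be an equilibrium, or the profile at a random time in dynamics that never converge. Publishers' welfare, responses' relevance and attributions' relevance equal one minus the respective **losses**

$$L_P=\mathbb E\sum_i\lambda_i d(x_i,\theta_i),\qquad L_R=\mathbb E\,d(y,q),\qquad L_A=\mathbb E\,d(x_I,y).$$

For fixed positive weights, maximizing social welfare means minimizing $L_w=w_PL_P+w_RL_R+w_AL_A$.

**Definition 1.** We consider three classes of outcomes.

1. In an **$\varepsilon$-equilibrium**, each publisher's document is a function of a signal that includes her type. Given her signal, no other document raises her expected utility by more than $\varepsilon$. Signals may be correlated arbitrarily with each other and with the types.
2. In a **private equilibrium**, publishers see only their own types and randomize independently, and every type best responds. This is the usual Bayes–Nash equilibrium.
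3. An outcome is **incentive compatible** if the expected utility $U_i(\theta,\ell)$ of every type $(\theta,\ell)$ is nonnegative and, for all $(\theta',\ell')$,
$$U_i(\theta,\ell)\ge\mathbb E\big[r_i(x)-\ell\,d(x_i,\theta)\mid(\theta_i,\lambda_i)=(\theta',\ell')\big]. \tag{3}$$

The first class contains every endpoint of $\varepsilon$-better-response dynamics under complete information. The third contains the outcome of any learning or communication process in which no publisher gains by imitating another type or by never editing. Private equilibria belong to both.

## 5 Learning Dynamics and Equilibrium Welfare

Proofs for this section and the next appear in Appendix B.

### 5.1 The Argmax, Softmax and Linear Functions

A large corpus contains excellent documents for every question, so one might expect any reasonable mechanism to have vanishing loss. The three known functions do not guarantee this.

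**Observation 1.** *Under the linear function, or softmax at a fixed temperature, every outcome has $L_w\ge c$, whatever the generator.*

*Under argmax with top-$k$ retrieval, $\alpha=1$, a single question and a common cost factor, with probability tending to one there is a PNE whose total modification cost is $p/(p+2)+o(1)$.*

Informally, the first two functions are not selective enough, while argmax can make publishers spend a constant share of the prize.

### 5.2 The Citation Lottery

**Definition 2.** A **citation lottery** is specified by continuous functions $a_q:\mathcal V\to[0,1]$ and a number $\tau\in[0,1]$. Given $(x,q)$, it proceeds as follows.

1. Nominate each publisher $i$ independently with probability $a_q(x_i)$.
2. Cite a uniformly random nominee $I$. If there is none, cite a uniformly random publisher.
3. Let $v$ solve $\frac\alpha k\big(x_I+(k-1)v\big)+(1-\alpha)z(q)=q+\tau(x_I-q)$. Generate the response by (2) from $x_I$ and the $k-1$ other documents nearest to $v$, breaking ties at random.

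The mechanism treats publishers symmetrically, and it always cites a document that it used.

**Theorem 2.** *For all $n\ge k$ and all types, a citation lottery induces an exact potential game. It is stable and has a PNE. Starting from the initial documents, $\varepsilon$-better-response dynamics make at most $(1+\ln n)/\varepsilon$ moves.*

A private equilibrium also exists, since types are independent and utilities are continuous on compact spaces (Milgrom and Weber 1985).

It remains to choose the nomination probabilities. The relevant length scale is

$$h=\max\left\{n^{-1/(p+4-s)},\ (\ln^2 n/n)^{1/p}\right\}.$$

For large $n$, the first term is the maximum exactly when $s<4$.

**Definition 3.** A **kernel of class** $M\ge1$ is a measurable family of $C^1$ functions $g_q\ge0$ on $\mathbb R^p$ such that $g_q$ vanishes outside $B(q,Mh)$, $\int g_qf=1$, and $\nabla g_q$ is $Mh^{-p-2}$-Lipschitz. Its lottery uses
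$$a_q=\min\left\{1,\tfrac{\ln n}{n}\,g_q\right\}.$$
Its **exposure** and **spread** are
$$\rho_g=\int g_q\,d\mu(q),\qquad T(g)=\iint d(v,q)\,g_q(v)f(v)\,dv\,d\mu(q).$$
The **energy** of a Lipschitz function $\rho$ is
$$\mathcal E(\rho)=\frac{p}{4\lambda n}\int_{\mathcal V}|\nabla\rho|^2f.$$

For example, a fixed smooth bump, rescaled to width $h$ and normalized, is a kernel of a fixed class.

**Theorem 3.** *Fix $M$. Uniformly over kernels of class $M$, over $\tau$, and over all $n^{-2}$-equilibria of the resulting lottery,*
$$L_P\le\mathcal E(\rho_g)+o(h^2),\qquad L_R=\tau^2T(g)+o(h^2),\qquad L_A=(1-\tau)^2T(g)+o(h^2).$$
*Moreover, $\mathcal E(\rho_g)$ and $T(g)$ are $O(h^2)$. If $\alpha=1$, the estimates for $\tau=0$ also hold when Step 3 is replaced by ordinary top-$k$ retrieval.*

Thus publishers bear the cost of the steepness of exposure, and users bear the cost of its width. When questions are varied enough, this is already close to the best conceivable outcome.

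**Corollary 1.** *Every outcome of every mechanism has $L_w\ge cn^{-2/p}$. If $s\ge4$, there are citation lotteries all of whose $n^{-2}$-equilibria have $L_w=O(n^{-2/p}\ln^{4/p}n)$.*

## 6 Optimal Mechanisms

Throughout this section, $s<\min\{4,p\}$, so $h=n^{-1/(p+4-s)}$ for large $n$. This includes a single question in every dimension.

### 6.1 Welfare Analysis

Our first main result says that giving up stability improves none of the three welfare measures.

**Theorem 4.** *Consider any sequence of mechanisms and private equilibria with losses $L_P,L_R,L_A=O(h^2)$. There is a sequence of citation lotteries in which every $n^{-2}$-equilibrium has losses at most*
$$L_P+o(h^2),\qquad L_R+o(h^2),\qquad L_A+o(h^2),$$
*respectively.*

The original mechanisms may be discontinuous, may favor particular publishers, and may use any generator. The proof extracts an exposure function from equilibrium utilities and then smooths it into a kernel. The next theorem shows that $h^2$ is the optimal order, so the error terms are negligible.

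### 6.2 Mechanism Design

Put $\omega=w_Rw_A/(w_R+w_A)$ and define

$$J_n=\inf\big\{w_P\,\mathcal E(\rho)+\omega\,\mathbb E\,d(\xi,q)\big\}. \tag{4}$$

The infimum is over Lipschitz functions $\rho\ge0$ with $\int\rho f=1$, and over all couplings of a point $\xi$ of density $\rho f$ with $q\sim\mu$. The second term is therefore an optimal transport cost between questions and citations.

**Theorem 5.** *Fix positive weights.*

1. *$J_n=\Theta\big(n^{-2/(p+4-s)}\big)$.*
2. *Every private equilibrium of every mechanism has $L_w\ge(1-o(1))J_n$.*
3. *There are citation lotteries, with $\tau=w_A/(w_R+w_A)$, all of whose $n^{-2}$-equilibria have $L_w\le(1+o(1))J_n$.*
4. *Every incentive compatible outcome of every mechanism has*
$$L_w\ge(1-o(1))\Big(1+\sqrt{\omega/(w_P\underline\lambda)}\Big)^{-2}J_n .$$

Parts 2 and 3 identify the optimum and attain it with a stable mechanism. By Part 4, no incentive compatible process, convergent or not, improves on it by more than a dimension-free constant factor.

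One may instead assume that publishers follow better responses even when imitating another type would pay. Appendix A shows that the optimal order is then $n^{-2/p}$, and that a stable mechanism again attains it.

### 6.3 A Single Question

Let $\mu$ be the point mass at $x^*$, and let $\kappa_p$ be the volume of the unit ball. The **biweight kernel** of radius $b$ is
$$g(v)\propto\big(b^2-|v-x^*|^2\big)_+^2 .$$
Define
$$C_p=\frac{p^2(p+2)(p+4)}{2\kappa_p\,(p+6)^{(p+4)/2}},\qquad b_*=\left(\frac{p^2(p+2)^2(p+4)\,w_P}{4\kappa_p\,\omega\,\lambda f(x^*)\,n}\right)^{1/(p+4)}.$$

**Theorem 6.** *For a single question, the following hold.*

1. *Any sequence of private equilibria with losses $O(h^2)$ satisfies*
$$L_P\big(\sqrt{L_R}+\sqrt{L_A}\big)^{p+2}\ge(1-o(1))\frac{C_p}{\lambda f(x^*)\,n}.$$
*Conversely, take any target losses of size $O(h^2)$ that satisfy (1). A biweight lottery exceeds each target by at most $o(h^2)$, in every $n^{-2}$-equilibrium.*
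2. *The biweight lottery with radius $b_*$ and $\tau=w_A/(w_R+w_A)$ is asymptotically optimal, and*
$$J_n=(1+o(1))\,\frac{(p+4)\,\omega\,b_*^2}{(p+2)(p+6)}.$$
3. *In any sequence of private equilibria with $L_w=(1+o(1))J_n$, the law of $(x_I-x^*)/b_*$ converges weakly to the density proportional to $(1-|v|^2)_+^2$.*

In the simulations of Dekel et al., different weights selected different families of mechanisms. In a large ecosystem, one family is optimal for all positive weights. The radius divides the loss between publishers and users, and $\tau$ divides the users' part between responses and attributions.

## 7 Concluding Remarks

In large GenAI ecosystems, the trade-off between stability and welfare disappears to first order. A trade-off among the welfare measures remains, and for a single question it is exactly (1). Uncertainty about the question relaxes it.

Our welfare results are asymptotic, and the rates are slow in high dimension. They do not rule out a cost of stability in small ecosystems, such as the five-publisher games simulated by Dekel et al. We have not determined the optimal rate when $s=p\le3$, or whether the logarithm in Corollary 1 is needed for potential games. The sharp constant for general incentive compatible processes is also open. Finally, tuning the optimal kernel uses the distributions of types and questions, although stability does not.

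## Appendix A: Additional Learning Dynamics Results

Here we drop incentive compatibility and assume only that fully informed publishers follow better responses. The lower bound $cn^{-2/p}$ of Corollary 1 still applies, including to time averages of unstable mechanisms. The following artificial mechanism matches it. It also shows that the incentive constraints in Theorem 5 cannot be omitted.

**Observation 2.** *For every $s$, there are stable mechanisms, using top-$k$ retrieval with $\alpha=1$, for which every selection of $n^{-3}$-PNE has $L_w=O(n^{-2/p})$.*

*Proof.* A *report* is a list of $n-2$ points of the grid of mesh $1/n$. It is *correct* if it is the rounding of $(x_3,\dots,x_n)$. Cut $[0,1]$ into short intervals labeled cyclically by the reports, so that every interval of length $n^{-2}$ meets all labels. The first coordinate of $x_1$ then encodes a report.

With probability $1-n^{-2}$, cite the publisher among $3,\dots,n$ whose *reported* document is closest to $q$. Otherwise, cite publisher 1 if the report is correct and publisher 2 if it is not.

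For $i\ge2$, the share $r_i$ does not depend on $x_i$. Each $\varepsilon$-better response of such a publisher lowers her cost by more than $\varepsilon$, so these publishers move finitely often. After their last move, publisher 1 also moves finitely often. This proves stability.

In an $n^{-3}$-PNE, each $i\ge2$ has cost at most $n^{-3}$. Publisher 1 can secure utility $n^{-2}-\overline\lambda n^{-4}$, which exceeds $n^{-3}$ for large $n$. So her report is correct and her cost is at most $n^{-2}$. Hence $L_P=O(n^{-2})$, and all published and reported documents are within $O(1/n)$ of the initial ones. The $k$-th closest of $\theta_3,\dots,\theta_n$ to $q$ has expected squared distance $O(n^{-2/p})$ from $q$. This bounds $L_R$ and $L_A$. ∎

## Appendix B: Omitted Proofs

Write $\Lambda=\ln n$ and $D=h^{s-p}$. The definition of $h$ gives

$$nh^p\ge\Lambda^2,\qquad D\le nh^4,\qquad h\ge n^{-1/4},\qquad \Lambda h\to0, \tag{5}$$

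with $D=nh^4$ when $s<4$ and $n$ is large.

Let $Z_t$ be the closed $t$-neighborhood of $\operatorname{supp}\mu$. For a cube $Q$ of side $\sigma\in[t,1]$,

$$|Z_t\cap Q|\le C(t/\sigma)^{p-s}|Q|. \tag{6}$$

To see this, take a maximal $t$-separated set of support points within distance $t$ of $Q$. Their balls of radius $t/3$ are disjoint, have mass at least $ct^s$, and lie in a ball of mass at most $C\sigma^s$. So there are $O((\sigma/t)^s)$ points, and their balls of radius $2t$ cover $Z_t\cap Q$. In particular, $|Z_{Mh}|=O(1/D)$ for fixed $M$.

By Minkowski's inequality, every outcome satisfies

$$\sqrt{\mathbb E\,d(\theta_I,q)}\le\sqrt{L_R}+\sqrt{L_A}+\sqrt{\mathbb E\,d(x_I,\theta_I)},\qquad \mathbb E\,d(x_I,\theta_I)\le L_P/\underline\lambda. \tag{7}$$

In particular, $L_w\ge c\,\mathbb E\,d(\theta_I,q)$.

### B.1 Proofs for Section 5

**Proof of Observation 1.** For every profile and question, the linear function gives each publisher at most $2/n$. Softmax with inverse temperature $\beta$ gives at most $e^\beta/n$. Hence
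$$\Pr[|\theta_I-q|\le t]\le\frac Cn\sum_i\Pr[|\theta_i-q|\le t]\le Ct^p.$$
Thus $\mathbb E\,d(\theta_I,q)\ge c$, and (7) gives the first claim.

For argmax, sort the costs $\lambda d(\theta_i,x^*)$ as $c_1\le\dots\le c_n$. Let $m$ be the largest $j$ with $jc_j\le1$. The distribution function of these costs is asymptotic to a multiple of $t^{p/2}$ near zero. So, for a fixed constant $c$, we have $c_j\sim c(j/n)^{2/p}$ in probability whenever $j\to\infty$ and $j=o(n)$. By monotonicity, $m$ has order $n^{2/(p+2)}$, and
$$\sum_{j\le m}c_j\to\int_0^1t^{2/p}\,dt=\frac p{p+2}\quad\text{in probability}.$$

Let the first $m$ publishers play $x^*$ and the others keep their initial documents. If $m>k$, the response remains $x^*$ after any unilateral deviation, and only documents at $x^*$ are cited. A publisher $j\le m$ earns $1/m-c_j\ge0$ and would earn at most $0$ elsewhere. A publisher $j>m$ would earn $1/(m+1)-c_j<0$ at $x^*$. So this profile is a PNE. ∎

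**Proof of Theorem 2.** Let $\phi(0)=0$, and let $\phi(m)=\sum_{j=1}^m1/j-1/n$ for $m\ge1$. Suppose that $m$ publishers other than $i$ are nominated. Nominating $i$ raises her citation probability by $1/(m+1)$ if $m\ge1$, and by $1-1/n$ if $m=0$. In both cases the increase is $\phi(m+1)-\phi(m)$.

Her document affects only her own nomination. Therefore
$$\Phi(x)=\mathbb E\big[\phi(\text{number of nominees})\mid x\big]-\sum_i\lambda_id(x_i,\theta_i)$$
is an exact potential. It is continuous, so it has a maximizer, which is a PNE. Stability follows from Theorem 1. Finally, $\Phi\le1+\ln n$ everywhere and $\Phi\ge0$ at the initial documents. ∎

**Proof of Theorem 3.** Constants in this proof may depend on $M$. Definition 3 implies $g_q\le Ch^{-p}$ and $|\nabla g_q|\le Ch^{-p-1}$. By (5), $a_q=\Lambda g_q/n=o(1)$ for large $n$. Only questions within $Mh$ of $v$ contribute at $v$, so

$$\int|\nabla g_q(v)|\,d\mu\le\frac{CD}h,\qquad\int|\nabla g_q(v)-\nabla g_q(v')|\,d\mu\le\frac{CD}{h^2}|v-v'|. \tag{8}$$

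Since $\rho_g$ vanishes outside $Z_{Mh}$, we get $\mathcal E(\rho_g)=O(D/(nh^2))=O(h^2)$. Clearly $T(g)=O(h^2)$.

*Step 1: every publisher moves by $o(h)$.* Fix $(x,q)$, and let $Y_i$ be the number of nominees other than $i$. Put
$$\gamma_i=\mathbb E\frac1{1+Y_i}-\frac1n\Pr[Y_i=0]\in[0,1].$$
Publisher $i$ is cited with probability $\frac1n\Pr[Y_i=0]+a_q(x_i)\gamma_i$. The law of $Y_i$ does not depend on $x_i$, so

$$\nabla_ir_i(x)=\frac\Lambda n\int\gamma_i\,\nabla g_q(x_i)\,d\mu(q). \tag{9}$$

By (5) and (8), at every profile this gradient has norm $O(\Lambda h^3)$ and is $O(\Lambda h^2)$-Lipschitz in $x_i$.

Consider an $n^{-2}$-equilibrium. Let $\delta_i=x_i-\theta_i$, and let $F_i$ be the expectation of $\nabla_ir_i(x)$ given the signal of $i$. For large $n$, the deviation to $x_i-t\delta_i\in\mathcal V$ gains at least
$$\frac{\lambda_i}p(2t-t^2)|\delta_i|^2-t|F_i||\delta_i|-t^2|\delta_i|^2.$$
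This gain is at most $n^{-2}$. Taking $t=n^{-1/4}$ and solving the quadratic inequality gives

$$|\delta_i|\le(1+o(1))\frac p{2\lambda_i}|F_i|+Cn^{-7/8}. \tag{10}$$

In particular, $\max_i|\delta_i|=o(h)$ almost surely, with a deterministic bound.

*Step 2: the corpus is locally regular.* Partition $\mathcal V$ into congruent cubic cells whose side is between $h\Lambda^{-1/(2p)}$ and twice that number. There are at most $n$ cells, and each contains at least $c\Lambda^{3/2}$ initial documents in expectation. Let $\mathcal G$ be the event that every cell count is within a factor $1\pm\Lambda^{-1/8}$ of its mean. By Chernoff's bound, $\mathcal G$ fails with probability at most $2ne^{-c\Lambda^{5/4}}=O(n^{-3})$.

The functions $g_q$ and $h^{-2}d(\cdot,q)g_q$ are $O(h^{-p})$ and are $O(h^{-p-1})$-Lipschitz. By Step 1, each varies by $o(h^{-p})$ between $x_i$ and any point in the cell of $\theta_i$. Only cells of total volume $O(h^p)$ contribute. Thus, on $\mathcal G$ and uniformly in $q$,

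$$\frac1n\sum_ig_q(x_i)=1+o(1),\qquad\frac1n\sum_id(x_i,q)g_q(x_i)=\int d(\cdot,q)\,g_qf+o(h^2). \tag{11}$$

Hence $\mathbb EY_i=(1+o(1))\Lambda$. Also,
$$\frac1{1+\mathbb EY_i}\le\mathbb E\frac1{1+Y_i}=\int_0^1\prod_{j\ne i}\big(1-ta_q(x_j)\big)\,dt\le\frac1{\mathbb EY_i}.$$
So both $\mathbb E\frac1{1+Y_i}$ and $\gamma_i$ equal $(1+o(1))/\Lambda$ on $\mathcal G$.

*Step 3: the publishers' loss.* On $\mathcal G$, equations (8) and (9) now give
$$|n\nabla_ir_i(x)-\nabla\rho_g(\theta_i)|\le o(D/h)\,\mathbf 1\{\theta_i\in Z_{2Mh}\}.$$
The indicator has expectation $O(1/D)$, and the complement of $\mathcal G$ is negligible. Since $\lambda_i$ and $\theta_i$ are independent,
$$\sum_i\mathbb E\Big[\frac p{4\lambda_i}|\nabla_ir_i(x)|^2\Big]=\mathcal E(\rho_g)+o(h^2).$$
Each signal determines $\lambda_i$. So (10), conditional Jensen and Minkowski's inequality yield
$$\sqrt{L_P}\le(1+o(1))\sqrt{\mathcal E(\rho_g)+o(h^2)}+Cn^{-3/8}.$$
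The last term is $o(h)$, which proves the bound on $L_P$.

*Step 4: the users' losses.* On $\mathcal G$, there is no nominee with probability at most $e^{-(1+o(1))\Lambda}=o(h^2)$. Publisher $i$ is nominated and cited with probability $(1+o(1))g_q(x_i)/n$. By (11),
$$\mathbb E\,d(x_I,q)=T(g)+o(h^2).$$

If there is a nominee, then $|x_I-q|\le Mh$. By the assumption following (2), the point $v$ of Definition 2 then lies in $\mathcal V$. On $\mathcal G$ its cell contains at least $k$ initial documents, so the $k-1$ added documents are within $o(h)$ of $v$. Thus $y=q+\tau(x_I-q)+o(h)$, and the formulas for $L_R$ and $L_A$ follow. With top-$k$ retrieval and $\alpha=1$, the same argument applied to the cell of $q$ gives $y=q+o(h)$. ∎

**Proof of Corollary 1.** A union bound gives $\Pr[\min_i|\theta_i-q|\le t]\le Cnt^p$. Hence $\mathbb E\,d(\theta_I,q)\ge cn^{-2/p}$, and (7) gives the lower bound. The upper bound is Theorem 3 applied to a rescaled bump. ∎

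### B.2 From Arbitrary Mechanisms to Kernels

From now on $s<\min\{4,p\}$, so $D=nh^4$.

**Lemma 1.** *Consider an incentive compatible outcome, and let $\nu$ be the density of $\theta_I$. There is a Lipschitz function $\rho\ge0$ with*
$$\mathcal E(\rho)\le L_P\qquad\text{and}\qquad\|\nu-\rho f\|_1\le CL_P.$$

*Proof.* By (3), $U_i(\cdot,\ell)$ is a maximum of uniformly Lipschitz smooth functions. At $\theta$, the maximum is attained by the type $(\theta,\ell)$ itself. So $U_i(\cdot,\ell)$ is Lipschitz, and at almost every $\theta$,
$$\nabla_\theta U_i(\theta,\ell)=\frac{2\ell}p\,\mathbb E[x_i-\theta\mid\theta_i=\theta,\lambda_i=\ell].$$
Define
$$\rho(\theta)=\sum_i\mathbb E\Big[\frac\lambda{\lambda_i}U_i(\theta,\lambda_i)\Big],\qquad\text{so that}\qquad\nabla\rho(\theta)=\frac{2\lambda}p\sum_i\mathbb E[x_i-\theta\mid\theta_i=\theta].$$
Apply Cauchy–Schwarz to the sum, and then to each expectation using $\mathbb E[1/\lambda_i]=1/\lambda$. This gives
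$$|\nabla\rho(\theta)|^2\le\frac{4\lambda n}p\sum_i\mathbb E[\lambda_id(x_i,\theta)\mid\theta_i=\theta].$$
Integrating against $f$ proves $\mathcal E(\rho)\le L_P$.

Now fix $\theta$ and omit it from the notation. Let $Q_i(\ell)$ and $\Delta_i(\ell)$ be the expectations of $r_i(x)$ and $d(x_i,\theta)$ for type $(\theta,\ell)$. Then $\nu/f=\sum_i\mathbb E\,Q_i(\lambda_i)$. By (3),
$$U_i(\ell)\ge Q_i(\ell')-\overline\lambda\Delta_i(\ell'),\qquad Q_i(\ell')\ge U_i(\ell')\ge U_i(\ell)-\overline\lambda\Delta_i(\ell).$$
Hence $|U_i(\ell)-Q_i(\ell')|\le\overline\lambda(\Delta_i(\ell)+\Delta_i(\ell'))$. Average $\ell'$ under the law of $\lambda_i$, and $\ell$ under that law reweighted by $\lambda/\ell$. Summing over $i$ and integrating against $f$ proves the second claim. ∎

The next lemma shows that an efficient mechanism cannot rely on the cited publisher moving toward the question.

**Lemma 2.** *Any sequence of private equilibria with losses $O(h^2)$ has $\mathbb E\,d(x_I,\theta_I)=o(h^2)$.*

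*Proof.* Let $\bar r_i(v)=\mathbb E\,r_i(v,x_{-i})$. Every type can publish $v$ or keep her initial document. Since $f$ is bounded below, for every $v\in\mathcal V$,
$$\Pr[I=i]\ge\mathbb E\,U_i(\theta_i,\lambda_i)\ge\mathbb E\big(\bar r_i(v)-\overline\lambda d(v,\theta_i)\big)_+\ge c\,\bar r_i(v)^{1+p/2}.$$
On the other hand, (7) and Markov's inequality give
$$\Pr[I=i]\le\Pr\big[|\theta_i-q|\le\sqrt h\big]+\Pr\big[|\theta_I-q|>\sqrt h\big]\le Ch^{p/2}+Ch.$$
So $\sup_{i,v}\bar r_i(v)\to0$. As $x_{-i}$ is independent of $(x_i,\theta_i)$,
$$\mathbb E\,d(x_I,\theta_I)=\sum_i\mathbb E\big[\bar r_i(x_i)\,d(x_i,\theta_i)\big]\le o(1)\,L_P.\qquad∎$$

**Lemma 3.** *For each $n$, let $\rho\ge0$ be Lipschitz, and let $\xi\in\mathcal V$ have density $\nu$ and be coupled with $q\sim\mu$. Suppose that*
$$\mathcal E(\rho)=O(h^2),\qquad\mathbb E\,d(\xi,q)=O(h^2),\qquad\|\nu-\rho f\|_1=o(1).$$
*For every $\eta>0$ there is an $M$ such that, for all large $n$, some kernel $g$ of class $M$ satisfies*
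$$\mathcal E(\rho_g)\le\mathcal E(\rho)+\eta h^2,\qquad T(g)\le\mathbb E\,d(\xi,q)+\eta h^2.$$
*Moreover, a point $\zeta$ with conditional density $g_qf$ can be coupled with $\xi$ so that $\Pr[|\zeta-\xi|>\eta h]\le\eta$.*

*Proof.* Fix $\sigma\in(0,1)$ and $R\ge1$, to be chosen at the end. The constants $C$ below depend on neither. Let $\nu_R\le\nu$ be the density of $\xi$ restricted to the event $|\xi-q|\le Rh$. By Markov's inequality, $\|\rho f-\nu_R\|_1\le C/R^2$ for large $n$.

*Step 1: bound the height.* Partition $\mathcal V$ into congruent cubes of side between $h$ and $2h$. Let $\bar\rho$ equal the average of $\rho$ on each cube. Poincaré's inequality on cubes gives
$$\|\rho-\bar\rho\|_2^2\le Ch^2\|\nabla\rho\|_2^2\le CD.$$
The questions within $Rh$ of a cube have mass at most $C(Rh)^s$, so the average of $\nu_R$ on a cube is at most $CR^sD$. Since $\rho\le C(\nu_R+|\rho f-\nu_R|)$, we obtain $\bar\rho\le C_1R^sD+e$, where $e\ge0$ and $\|e\|_1\le C/R^2$.

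Put $\Gamma=(C_1R^s+R^2)D$ and $\rho'=\min\{\rho,\Gamma\}$. Then
$$\rho-\rho'\le e+\big(|\rho-\bar\rho|-R^2D\big)_+\le e+\frac{|\rho-\bar\rho|^2}{R^2D}.$$
Thus $\|\rho-\rho'\|_1\le C/R^2$. Also $|\nabla\rho'|\le|\nabla\rho|$ almost everywhere.

*Step 2: bound the distance.* For a constant $R'\ge R$, put
$$\nu'=\min\{\nu_{R'},\rho'f\},\qquad e'=\rho'-\nu'/f.$$
Then $0\le e'\le\Gamma$, and $\|e'\|_1\le C\|\rho f-\nu_{R'}\|_1\le C/R'^2$ for large $n$. Choose $R'$ large enough that
$$\|e'\|_2^2\le\Gamma\|e'\|_1\le D/R^2.$$

Define $\xi'$ as follows. If $|\xi-q|\le R'h$, set $\xi'=\xi$ with probability $\nu'(\xi)/\nu_{R'}(\xi)$. In all remaining cases, set $\xi'=q$. Then $|\xi'-q|\le\min\{|\xi-q|,R'h\}$. The law of $\xi'$ is $\nu'(v)\,dv+\mu'$, where $\mu'\le\mu$. The mass of $\mu'$ is
$$\|\nu-\nu'\|_1\le\|\nu-\rho f\|_1+C\|\rho-\rho'\|_1+C\|e'\|_1\le C/R^2.$$

*Step 3: smooth.* Let $\chi$ be a fixed smooth probability density supported in the unit ball, rescaled to $B(0,\sigma h)$. Put
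$$\tilde g_q(v)=\mathbb E\big[\chi(v-\xi')/f(\xi')\mid q\big].$$
This function is supported in $B(q,(R'+1)h)$, and its second derivatives are at most $C_\sigma h^{-p-2}$. For large $n$ its support stays away from the boundary of $\mathcal V$. By uniform continuity of $f$, the function $\tilde g_qf$ is within a uniform factor $1+o(1)$ of the conditional density of $\xi'+\chi^\circ$, where $\chi^\circ$ is an independent sample from $\chi$.

Therefore $g_q=\tilde g_q/\int\tilde g_qf$ is a kernel of a class $M$ that does not depend on $n$, and
$$\sqrt{T(g)}\le\sqrt{\mathbb E\,d(\xi,q)}+\sigma h+o(h).$$
We also obtain a coupling with $\Pr[|\zeta-\xi|>\sigma h]\le C/R^2+o(1)$.

*Step 4: bound the energy.* The function $\int\tilde g_q\,d\mu$ is supported in $Z_{(R'+1)h}$, where it equals
$$\chi*\rho'-\chi*e'+\chi*(\mu'/f).$$
We bound the gradients of the three terms on this set.

- By Jensen's inequality and uniform continuity of $f$, the first satisfies $\int|\chi*\nabla\rho'|^2f\le(1+o(1))\int|\nabla\rho|^2f$.
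- By Young's inequality, the second has squared $L^2$ norm at most $\|\nabla\chi\|_1^2\|e'\|_2^2\le C_\sigma D/(Rh)^2$.
- The third is bounded by $C_\sigma D/h$, because $\mu'\le\mu$. Its $L^1$ norm is at most $C_\sigma/(R^2h)$. Its squared $L^2$ norm is therefore at most $C_\sigma D/(Rh)^2$.

By (8), normalizing $\tilde g_q$ changes the gradient by $o(D/h)$ on a set of volume $O(1/D)$. Using $D=nh^4$, we conclude that
$$\sqrt{\mathcal E(\rho_g)}\le\sqrt{\mathcal E(\rho)}+C_\sigma h/R+o(h),$$
where $C_\sigma$ does not depend on $R$ or $R'$. Choose $\sigma$ small and then $R$ large. ∎

### B.3 Proofs for Section 6

**Proof of Theorem 4.** Take $\rho$ from Lemma 1 and put $\xi=\theta_I$. By (7) and Lemma 2,
$$\mathbb E\,d(\xi,q)\le\big(\sqrt{L_R}+\sqrt{L_A}\big)^2+o(h^2).$$
For each $\eta>0$ and all large $n$, Lemma 3 gives a kernel of fixed class with

$$\mathcal E(\rho_g)\le L_P+\eta h^2,\qquad T(g)\le\big(\sqrt{L_R}+\sqrt{L_A}\big)^2+2\eta h^2. \tag{12}$$

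Set $\tau=\sqrt{L_R}/(\sqrt{L_R}+\sqrt{L_A})$, or $\tau=0$ if the denominator vanishes. By Theorem 3, for large $n$, every $n^{-2}$-equilibrium of this lottery exceeds each original loss by at most $3\eta h^2$. Let $\eta$ tend to zero sufficiently slowly with $n$. ∎

**Proof of Theorem 5.** Every kernel gives a feasible pair in (4): take $\rho_g$, and draw $\xi$ from $g_qf$ given $q$. Hence

$$J_n\le w_P\mathcal E(\rho_g)+\omega T(g). \tag{13}$$

*Part 1.* A rescaled bump in (13) gives $J_n=O(h^2)$. For the lower bound, take a feasible pair $(\rho,\xi)$. If $\mathbb E|\xi-q|^2>h^2/4$, its value is at least $ch^2$. Otherwise, Markov's inequality gives $\int_{Z_h}\rho\ge c_0$ for a constant $c_0>0$, while $\int\rho\le C$.

Average $\rho$ over a partition into cubes of side between $Rh$ and $2Rh$, and call the result $\bar\rho$. By (6), $\int_{Z_h}\bar\rho\le CR^{s-p}$. Since $s<p$, this is at most $c_0/2$ for a large constant $R$. By Cauchy–Schwarz and Poincaré's inequality,
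$$c_0/2\le|Z_h|^{1/2}\|\rho-\bar\rho\|_2\le CD^{-1/2}h\,\|\nabla\rho\|_2.$$
Therefore $\mathcal E(\rho)\ge cD/(nh^2)=ch^2$.

*Part 2.* It suffices to treat sequences with $L_w\le J_n$, whose losses are $O(h^2)$. By Cauchy–Schwarz,

$$\omega\big(\sqrt{L_R}+\sqrt{L_A}\big)^2\le w_RL_R+w_AL_A. \tag{14}$$

Combining (12)–(14) gives $J_n\le L_w+C\eta h^2$ for every $\eta>0$ and large $n$. Part 1 completes the proof.

*Part 3.* Apply Lemma 3 to feasible pairs whose value is $J_n+o(h^2)$. The stated $\tau$ satisfies $w_R\tau^2+w_A(1-\tau)^2=\omega$. So Theorem 3 gives $L_w\le J_n+C\eta h^2$ for large $n$. Let $\eta\to0$ slowly.

*Part 4.* Again assume $L_w\le J_n$. Lemmas 1 and 3, together with (7) and (13), give
$$J_n-o(h^2)\le w_PL_P+\omega\Big(\sqrt{L_R}+\sqrt{L_A}+\sqrt{L_P/\underline\lambda}\Big)^2.$$
By the triangle inequality in $\mathbb R^2$ and (14), the square root of the right side is at most $\sqrt{L_w}+\sqrt{\omega L_P/\underline\lambda}$. Now use $L_P\le L_w/w_P$. ∎

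**Proof of Theorem 6.** Translate $x^*$ to the origin. Let $K_b(v)=(b^2-|v|^2)_+^2$ and $G_b=K_b/\int K_b$. Integration in polar coordinates gives
$$\int K_b=\frac{8\kappa_pb^{p+4}}{(p+2)(p+4)},\qquad\int|v|^2G_b=\frac{pb^2}{p+6},\qquad\int|\nabla G_b|^2=\frac{2p(p+2)(p+4)}{(p+6)\kappa_pb^{p+2}}.$$

Let $G$ be a compactly supported Lipschitz probability density. Choose $b$ so that $\int|v|^2G=\int|v|^2G_b$. We claim that

$$\int|\nabla G|^2\ge\int|\nabla G_b|^2+\int|\nabla(G-G_b)|^2. \tag{15}$$

Put $\psi=4pb^2-4(p+2)|v|^2$. The gradient of $K_b$ is Lipschitz, and $-\Delta K_b=\psi\,\mathbf 1\{|v|<b\}$. The masses and second moments agree, so $\int(G-G_b)\psi=0$. Hence
$$\int\nabla(G-G_b)\cdot\nabla K_b=\int_{|v|<b}(G-G_b)\psi=-\int_{|v|\ge b}G\psi\ge0,$$
because $\psi<0$ outside the ball. Expanding the square proves (15).

Now let $g$ be a kernel of fixed class. Here $\rho_g=g$. Apply (15) to $G=g/\int g$. Since $f=(1+o(1))f(x^*)$ on the support of $g$,

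$$T(g)=(1+o(1))\frac{b^2}{p+6},\qquad\mathcal E(g)=(1+o(1))\frac{p\int|\nabla G|^2}{4\lambda f(x^*)n}. \tag{16}$$

It follows that

$$\mathcal E(g)\,T(g)^{(p+2)/2}\ge(1-o(1))\frac{C_p}{\lambda f(x^*)n}, \tag{17}$$

with asymptotic equality for biweight kernels of radius $\Theta(h)$.

*Part 1.* Combine (17) with (12), use $h^{p+4}=1/n$, and let $\eta\to0$. For the converse, take
$$b=\sqrt{p+6}\,\big(\sqrt{L_R}+\sqrt{L_A}\big),\qquad\tau=\frac{\sqrt{L_R}}{\sqrt{L_R}+\sqrt{L_A}}.$$
Equation (1) and the bound $O(h^2)$ on the targets imply $b=\Theta(h)$. So the biweight kernel has fixed class, and Theorem 3 applies.

*Part 2.* By Lemma 3, (13), (15) and (16), $J_n$ is asymptotic to the minimum over $b>0$ of

$$\frac{w_P\,p^2(p+2)(p+4)}{2(p+6)\kappa_p\lambda f(x^*)\,n\,b^{p+2}}+\frac{\omega b^2}{p+6}. \tag{18}$$

Differentiation shows that the unique minimizer is $b_*$ and gives the stated value. Theorem 3 shows that the stated lottery attains it.

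*Part 3.* Take the kernels in (12), with $\eta\to0$ slowly enough that (16) remains valid. By (14),
$$w_P\mathcal E(g)+\omega T(g)\le(1+o(1))J_n.$$
Comparing (15) and (16) with (18) forces $b/b_*\to1$ and $\int|\nabla(G-G_b)|^2=o(b^{-p-2})$.

The rescaled densities $b^pG(b\,\cdot)$ have a fixed second moment, so they are tight. Their gradients converge to $\nabla G_1$ in $L^2$. Every weak limit point is therefore a probability measure with the same distributional gradient as $G_1$. It differs from $G_1$ by a constant density, which must be zero.

Finally, Lemma 2 and the coupling in Lemma 3 place $x_I$ within $o(h)$, in probability, of a sample from $gf=(1+o(1))G$. Hence the law of $x_I/b_*$ converges weakly to $G_1$. ∎
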